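# The Minimax Regret of Degradation-Free Contracts for Creators with GenAI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Zheng, Wu and Chen (MobiHoc 2025) study a platform that learns to reward effort-budgeted creators who can switch to generative AI (GenAI). We determine how fast such a platform can eliminate effort degradation. We consider $n$ fixed myopic creators who share an unknown monotone map from effort to $K$ quality tiers and break ties toward higher quality. Rewards are capped at a fixed multiple $B>1$ of the maximum effort, and a round in which anyone delivers less than her best incurs a fixed penalty. With $m=\min\{n,K\}$, the minimax regret per creator over $T$ rounds is

$$\Theta\!\left(\min\left\{T,\ \frac{\log K}{\log\big(2+\frac{\log K}{\log 2m}\big)}+m\log\Big(1+\frac{\log T}{m}\Big)\right\}\right).$$

The lower bound holds for randomized policies with arbitrary capped contracts and a perfect GenAI detector. A deterministic policy attains it with monotone staircase contracts and no detector. For continuous quality, with average best quality bounded away from zero, we also determine how many violations of a $(1-\alpha)$ quality floor are unavoidable for small $\alpha$.

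## 1 INTRODUCTION

A content platform sees the quality of what creators deliver, but not their effort. A badly calibrated contract can therefore make a capable creator prefer cheaper and worse content, such as GenAI output. Liu et al. [1] call this *effort degradation*. They propose to detect GenAI content, price it separately, and learn the contract with a bandit algorithm. Their regret charges a penalty whenever total quality falls below a $1-\alpha$ fraction of the best possible. For $0<\alpha<1$ and a Lipschitz family of contracts with $d$ parameters, they state a bound of $O(T^{d/(d+1)})$. They give no lower bound, and no regret bound for their original goal of avoiding degradation altogether, which is the case $\alpha=0$.

We solve this case up to constant factors for finite quality scales and any fixed reward cap above the maximum effort. There are two obstacles.

The first is finding *any* contract without degradation. All creators face the same contract, so one overpaid tier attracts the creators above it and hides their costs. Capped rewards cannot overcome this everywhere at once.

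The second is removing overpayment. Lowering many rewards in parallel is informative, but one reward set too low spoils the round. Lowering them one at a time spoils separate rounds for every tier.

Our contributions are the following.

- We construct a random Cantor-type cost function that hides costs at many scales. It forces $\Omega(\log K/\log\log K)$ degraded rounds with one creator and $\Omega(\log K)$ with $K$ creators, and gives the tight rate for every population size.
- We prove that removing overpayment costs $\Omega(m\log(1+\log T/m))$. This interpolates between the $\log\log T$ rate of single-buyer pricing [2] and $\log T$.
- We give a policy matching both bounds. It never asks which content is generated and needs no smoothness assumption. A perfect detector therefore improves the minimax regret by at most a constant factor.
- For continuous quality and small $\alpha>0$, we find the optimal number of floor violations, assuming average best quality is bounded away from zero.

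## 2 PRELIMINARIES

### 2.1 Online Contract Design

We use the model of [1] with quality tiers $\{0,\dots,K\}$, where $K\ge2$. Section 5 treats continuous quality. We write $\log$ for the base-2 logarithm.

**Content Creation.** Human effort $z\in[0,1]$ produces tier $g(z)$. The unknown function $g$ is nondecreasing and right-continuous, with $g(0)=0$. GenAI produces tier $g_{ai}$ at effort $\hat z$, which is less than the human effort needed for that tier.

**Contract.** A contract pays $f(q)\in[0,B]$ for human content of tier $q$ and $f_{ai}\in[0,B]$ for GenAI content, where $B>1$ is fixed. We call it *plain* if $f$ is nondecreasing and $f_{ai}=f(g_{ai})$. Plain contracts need no detector.

**Creator.** Creator $i\in\{1,\dots,n\}$ has a fixed unknown effort budget $z_i\in[0,1]$. In each round she takes the affordable option that maximizes reward minus effort. Ties go to higher quality, and then to lower effort. Her *best tier* $b_i$ is the highest tier she can afford by either method.

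**Platform.** The platform posts one contract per round. It observes each creator's tier, creation method and revenue. A creator's expected revenue depends only on the tier she delivers.

### 2.2 Problem Formulation

A round is *clean* if every creator $i$ delivers $b_i$, and *degraded* otherwise. Let $u_t$ be the platform's expected profit per creator in round $t$, and let $u^*$ be its maximum over contracts that give a clean round. For a fixed $\Delta\ge1$, define

$$\mathfrak R_T=\sum_{t=1}^T\begin{cases}u^*-u_t&\text{if round $t$ is clean,}\\ \Delta&\text{otherwise.}\end{cases}$$

This is Eq. (4) of [1] at $\alpha=0$, with profit and penalty both measured per creator. It also equals that regret for every $\alpha<\gamma/n$ when the tiers represent qualities in $[0,1]$ that are at least $\gamma$ apart.

Let $\mathfrak R^*(n,K,T)$ be the infimum, over randomized policies, of the worst-case expected regret. Put

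$$m=\min\{n,K\},\qquad h=\frac{\log K}{\log 2m},\qquad S=\frac{\log K}{\log(2+h)},\qquad \Psi=m\log\Big(1+\frac{\log T}{m}\Big).$$

Note that $h\ge1/2$, that $S\ge1/\log3$, and that $\Psi\ge1$ for $T\ge2$.

**Theorem 1 (Minimax Regret).** *Fix $B>1$ and $\Delta\ge1$. For all $n\ge1$ and $K,T\ge2$,*

$$\mathfrak R^*(n,K,T)=\Theta\big(\min\{T,\ S+\Psi\}\big),$$

*with constants depending only on $B$ and $\Delta$. A deterministic policy using only plain contracts attains the upper bound.*

For large $K$ and $T$, three regimes are as follows.

| Regime | Order of $S+\Psi$ |
|---|---|
| $n$ fixed | $\log K/\log\log K+\log\log T$ |
| $n\ge K$ and $K\le\sqrt{\log T}$ | $K\log\log T$ |
| $n\ge K\ge\log T$ | $\log K+\log T$ |

### 2.3 Design Challenges

**Two Creation Methods.** Let $c(q)$ be the least effort that produces tier at least $q$ by either method. Set $c(q)=1$ if there is no such effort. Then $c$ is nondecreasing and $c(0)=0$. Call $q$ a *record* of $f$ if

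$$f(q)-c(q)\ge f(q')-c(q')\qquad\text{for all }q'<q.$$

**Lemma 1.** *(a) Under a plain contract, creator $i$ delivers the highest record that is at most $b_i$.*

*(b) Under any contract, the regret of a clean round is $\frac1n\sum_i(f_{i,t}-c(b_i))$, where $f_{i,t}$ is creator $i$'s reward. Every summand is nonnegative.*

The proof is in Appendix A.1. Revenue drops out, and the platform faces one unknown monotone function $c$ and the unknown tiers $b_i$.

**Capped Rewards.** The condition $B>1$ cannot be dropped. Suppose $B=1$, and two creators have best tiers 2 and 3, at costs $\theta$ and 1, with $\theta$ uniform on $(1/2,1)$. A clean round requires $0\le f(2)-\theta\le f(3)-1\le0$, so $f(2)=\theta$. If revenues are deterministic, a deterministic policy can reach only finitely many contracts in $T$ rounds. Almost surely, every round is degraded.

## 3 CONTRACT DESIGN

This section proves the upper bound. All contracts here are plain. Put $\eta=\min\{1,B-1\}$. Hidden constants depend only on $B$ and $\Delta$.

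**Solution Setup.**

Suppose a contract $f$ has been posted and the distinct delivered tiers are $q_1<\dots<q_k$. Then $k\le\min\{n,K+1\}\le2m$. Call these tiers *rungs*, and call the creators who delivered $q_j$ *group $j$*. Set $q_{k+1}=K+1$. By Lemma 1, every member $i$ of group $j$ satisfies

$$q_j\le b_i<q_{j+1},\qquad c(q)>c(q_j)\ \text{ for }q_j<q\le b_i.\tag{1}$$

Let $\delta_1=c(q_1)$ and $\delta_j=c(q_j)-c(q_{j-1})$ for $j\ge2$. A *ladder* consists of the rungs, their groups, and known bounds $0\le\ell_j\le\delta_j\le p_j$. Since rungs are records, we can start with $\ell_j=0$, $p_1=f(q_1)$ and $p_j=f(q_j)-f(q_{j-1})$. The ladder's *slack* and *staircase* are

$$W=\sum_j(p_j-\ell_j),\qquad f_p(q)=\sum_{j:\,q_j\le q}p_j.$$

Under $f_p$, the profit at rung $j$ is $\sum_{j'\le j}(p_{j'}-\delta_{j'})$. This lies in $[0,W]$ and is nondecreasing in $j$. So every rung is a record, each group delivers its rung by (1), and $f_p\le1+W$.

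**Step 0: Testing and Trimming.**

To *test* a value $x\in[\ell_j,p_j]$, post $f_p$ lowered by $p_j-x$ on $[q_j,q_{j+1})$. This contract is nonnegative and nondecreasing. The best profit below $q_j$ is that of rung $j-1$, or zero if $j=1$. Hence group $j$ delivers $q_j$ exactly when $x\ge\delta_j$. If it does, set $p_j=x$. Otherwise set $\ell_j=x$.

Pairwise nonadjacent rungs can be tested together, because untested rungs remain records. Testing the midpoints of the odd rungs and then of the even rungs halves $W$ in two rounds. A new ladder has $W\le B$, so $O(1)$ rounds bring it to $W\le\eta/8$. We call this *trimming*. It never raises a reward, so it respects the cap.

**Step 1: Searching for the Best Tiers.**

Each group keeps a *window*: an interval of tiers that starts at its rung, ends before the next rung, and contains all its members' best tiers. Initially we post $f\equiv0$ and use the windows $[q_j,q_{j+1})$.

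To *advance*, we post a contract under which all current rungs are records, form the new ladder from the responses, and trim it. Each creator's rung then stays or moves up within her window, so groups can only split. A new window ends where the old one did or just before the next new rung, whichever comes first.

For a trimmed ladder, put $M_j=p_{j+1}$ for $j<k$ and $M_k=1$. For a member $i$ of group $j$, (1) gives

$$\mu_i:=c(b_i)-c(q_j)\le M_j,\qquad\text{and}\qquad\sum_jM_j\le3.\tag{2}$$

Fix $\lambda=\lceil\sqrt{2+h}\,\rceil$. Repeat the following two steps until every window is a single tier.

*Step 1.1: Posting a Ramp.* Let $L_j$ be the length of window $j$. Advance with $f_p+\varphi$. The bonus $\varphi$ starts at zero, rises by

$$\frac{\eta\,(M_j+1/m)}{8L_j}$$

at each tier of window $j$ other than its first, and is otherwise constant. By (2) and $k\le2m$, we have $\varphi\le5\eta/8$, so the cap is respected.

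If a member $i$ of old group $j$ delivers $y$, give her the *target* $x=y+\lceil L_j/\lambda\rceil$. Members of a new group share their target. If $x\le b_i$, she strictly preferred $y$ to $x$, so

$$c(x)-c(y)>\frac{\eta}{8\lambda}\Big(\mu_i+\frac1m\Big),\tag{3}$$

where $\mu_i$ is its value before the ramp.

*Step 1.2: Lifting to the Targets.* Apply the following lemma, proved in Appendix A.2.

**Lemma 2.** *Suppose each group of a trimmed ladder has a target above its rung. In $O(1)$ rounds, changing rungs only by advancing, the platform can reach a trimmed ladder in which every creator who can afford her target has a rung at or above it.*

A creator whose rung is still below her target $x$ has $b_i<x$. Cut her window to end before $x$.

**Lemma 3.** *Step 1 ends within $O(S)$ rounds, and its final staircase gives a clean round.*

*Proof.* Fix a creator $i$. Neither her window length nor $\mu_i$ ever increases. Each iteration falls into one of two cases.

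- If $b_i<x$, her window length falls from $L$ to at most $\lceil L/\lambda\rceil$. After $\lceil\log_\lambda(K+1)\rceil$ such iterations, it is 1.
- If $b_i\ge x$, her rung reaches $x$. By (3), $\mu_i+1/m$ is multiplied by at most $1-\eta/(8\lambda)$. This quantity lies in $[1/m,1+1/m]$, so the case occurs at most $(8\lambda/\eta)\ln(m+1)$ times.

Each iteration takes $O(1)$ rounds. Since $h\ge1/2$, the total is

$$O\Big(\frac{\log K}{\log\lambda}+\lambda\log2m\Big)=O\Big(S+\frac{\log K}{\sqrt h}\Big)=O(S).$$

At the end, every creator's rung is $b_i$. □

**Step 2: Removing the Overpayment.**

*Step 2.1: Parallel Bisection.* Halve the slack until $W\le\max\{2^{-m},1/T\}$. This takes $O(\min\{m,\log T\})$ rounds.

*Step 2.2: Cautious Descent.* This step adapts the squaring search of Kleinberg and Leighton [2]. Set $w=2^{-m}$. While $w>1/T$, run the following epoch, which starts with $W\le w$. For each rung $j$ in turn, repeatedly test $p_j-w^2/k$ as long as $p_j-\ell_j>w^2/k$. The epoch ends with $W\le w^2$, and we replace $w$ by $w^2$. After the last epoch, post $f_p$ in all remaining rounds.

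*Proof of the upper bound in Theorem 1.* Each round costs at most $\max\{B,\Delta\}$. This gives the bound $O(T)$, and shows that Step 1 costs $O(S)$.

In an epoch of Step 2.2, each rung fails at most one test, for a total cost of at most $k\Delta$. A successful test is a clean round with regret at most $w$, and it reduces $W$ by $w^2/k$. So there are at most $k/w$ successful tests, and the epoch costs $O(m)$. There are $\lceil\log(\log T/m)\rceil$ epochs if $\log T>m$, and none otherwise. The remaining rounds cost at most $TW\le1$.

If $\log T\le m$, then $\Psi\ge\log T$. Otherwise $\Psi\ge m\max\{1,\log(\log T/m)\}$. In both cases Step 2 costs $O(\Psi)$. □

## 4 LOWER BOUNDS

We now allow arbitrary contracts and a perfect detector. In both constructions, GenAI produces tier 1 at effort $\hat z=1/8$, and revenue is a known deterministic function of the tier. We specify strictly increasing human efforts $\kappa(q)$, with $\kappa(0)=0$ and $\kappa(1)=1/4$, and set $g(z)=\max\{q:\kappa(q)\le z\}$.

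The instances are drawn at random. By averaging over a policy's randomness, it suffices to treat deterministic policies.

### 4.1 The Cost of the First Clean Round

**Theorem 2.** *For every policy there is an instance on which, with probability at least $1/2$, none of the first*

$$\Big\lfloor\frac{S}{24(11+\log B)}\Big\rfloor$$

*rounds is clean.*

The idea is that a small jump in cost hides a large amount of cost just above it, unless the contract rises steeply there. We nest such jumps at random locations. A capped contract can be steep at only a small fraction of the possible locations.

*Proof.* Let $D=\lfloor S/(2(11+\log B))\rfloor$. The claim concerns the first $\lfloor D/12\rfloor$ rounds, so assume $D\ge12$.

**Parameters.** Let $s$ be the largest integer in $[0,D-1]$ with $\sum_{j\le s}\binom Dj\le m$. Put

$$\rho=\frac{s+1}{2D}\le\frac12,\qquad\Lambda=1+\lceil8B/\rho\rceil.$$

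We first show that $a:=D/(s+1)\le16h^2$. If $s=D-1$, this follows from $h\ge1/2$. Otherwise, maximality of $s$ gives

$$m+1\le\sum_{j\le s+1}\binom Dj\le(ea)^{D/a}.$$

Using $D\le\log K$ and $\log(ea)\le2\sqrt a$, we obtain $\log2m\le2\log(m+1)\le4\log K/\sqrt a$, as required.

It follows that $2\Lambda\le4+512Bh^2\le512B(2+h)^2$. Hence $\log(2\Lambda)\le(11+\log B)\log(2+h)$, and $(2\Lambda)^D\le\sqrt K$.

**The tree.** Grow a binary tree, stopping at depth $D$ or after $s+1$ left turns. A leaf with at most $s$ left turns is *live*. There are at most $m$ live leaves, and all have depth $D$.

The root has weight 1. An internal node $v$ passes weight $\rho w(v)$ to its left child and $(1-\rho)w(v)$ to its right child. By Markov's inequality, the live leaves have total weight $\Pr[\mathrm{Bin}(D,\rho)\le s]\ge1/2$. Summing over their ancestors at each depth gives

$$\sum_{v\text{ internal}}w(v)\ge D/2.\tag{4}$$

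**The instance.** The root has the interval $I_{\rm root}=\{2,\dots,1+(2\Lambda)^D\}$. Each internal node $v$ divides $I_v$ into $\Lambda$ equal consecutive blocks and independently picks a uniformly random block index. Call the chosen block $J_v$. Its left and right halves are the intervals of the two children. For $1\le q\le K$, set

$$\kappa(q)=\frac14+\frac{q-1}{4K}+\frac14\sum_{v\text{ leaf}:\ \min I_v\le q}w(v).$$

The interval of a live leaf is a single tier. Assign the creators to the live leaves as evenly as possible. Give each creator the budget $\kappa(q)$, where $q$ is her leaf's tier.

**Revealing information.** We *open* an internal node by revealing its block index. The *frontier* consists of the unopened internal nodes all of whose proper ancestors are open. Frontier intervals are known and disjoint, and frontier weights sum to at most 1.

Given the contract of a round, define

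$$F(q)=\max_{1\le q'\le q}f(q'),\qquad\nu(I)=F(\max I)-F(\min I-1).$$

Then $\nu$ is nonnegative and additive over intervals, with total mass at most $B$. In this round, open every frontier node. Whenever a node $v$ is opened, recursively open

- its left child, if that child is internal, and
- its right child, if that child is internal and $\nu(J_v)\ge\rho w(v)/4$.

**The opened nodes determine the responses.** After this process, each frontier node $u$ is the right child of a node $v$ with $\nu(J_v)<\rho w(v)/4$. Let $x=\min J_v-1$ and $q\in I_u$. The leaves under the left child of $v$ have total weight $\rho w(v)$, and their jumps lie between $x$ and $q$. Therefore

$$f(q)-\kappa(q)\le F(x)+\nu(J_v)-\kappa(x)-\frac{\rho w(v)}4<F(x)-\kappa(x)\le\max_{1\le q'\le x}\big(f(q')-\kappa(q')\big).$$

So nobody delivers a tier in a frontier interval.

Now take a tier $q$ outside all frontier intervals. Each leaf either has a known interval, or lies inside a frontier interval that is entirely on one side of $q$. The opened nodes thus determine $\kappa(q)$ and which creators can afford $q$. Hence they determine every response, and so also the next contract.

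Every frontier node has a live descendant, reached by always turning right. The creators of that leaf do not deliver their best tier. So **a round can be clean only if all internal nodes are open.**

**Little weight is opened per round.** The nodes opened in a round form leftward chains. A chain has at most twice the weight of its first node, since $\rho\le1/2$. That first node is either an old frontier node or the right child of a newly opened $v$ with $w(v)\le4\nu(J_v)/\rho$. The weight opened is therefore at most

$$2+\frac8\rho\sum_v\nu(J_v),\tag{5}$$

where the sum is over all internal nodes that were unopened at the start of the round.

Condition on everything revealed earlier. This fixes $\nu$ and the frontier intervals. Each decision to open a node used only indices already revealed, so the other indices remain independent and uniform.

We have $\mathbb E[\nu(J_v)\mid I_v]=\nu(I_v)/\Lambda$, and the children's intervals partition $J_v$. So the internal nodes $j$ levels below a frontier node $u$ contribute at most $\nu(I_u)\Lambda^{-j-1}$ to the sum in expectation. The expected sum is at most $B/(\Lambda-1)\le\rho/8$, and (5) has expectation at most 3.

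After $t$ rounds, the expected open weight is at most $3t$. By (4) and Markov's inequality, a clean round has occurred with probability at most $6t/D$. Take $t=\lfloor D/12\rfloor$. □

**Discussion.** If $n\ge K$, we may instead place a creator at every tier $2,\dots,K$, and the proof is unchanged. So $\Omega(\log K)$ rounds are needed even when all best tiers are public and every round reveals $K-1$ creators' choices.

### 4.2 The Cost of Removing Overpayment

**Theorem 3.** *For $T\ge2$, every policy has expected regret $\Omega(\Psi)$ on some instance, even if all best tiers are public. The constant is absolute.*

We count histories. A long run of cheap clean rounds requires accurate knowledge of all the costs, and a few degraded rounds cannot supply that knowledge.

*Proof.* Let $r=\min\{n,K-1\}\ge m/2$. For $j=1,\dots,r$, draw $\kappa(j+1)=\theta_j$ independently and uniformly from

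$$\Big(\frac12+\frac{j-1}{2r},\ \frac12+\frac j{2r}\Big].$$

Higher tiers cannot be produced. Divide the creators into $r$ types, each with at least $n/(2r)$ members, and give type $j$ the budget $\theta_j$.

**One round.** Let $Y$ be the set of types that deliver their best tier. Type $j$ makes the same choice as the highest type in $Y$ that is at most $j$. If there is none, she chooses among tier 0, human tier 1 and GenAI, and this choice depends only on the contract. So each contract has at most $2^r$ possible observations, at most one of which is clean.

In a clean round, the profits $\xi_j=f(j+1)-\theta_j$ satisfy $0\le\xi_1\le\dots\le\xi_r$, and the regret is at least $\sum_j\xi_j/(2r)$. The ordered nonnegative vectors with sum at most $2r\varepsilon$ have volume $(2r\varepsilon)^r/(r!)^2$. The density of $\theta$ is $(2r)^r$, and $r!\ge(r/e)^r$. Thus every fixed contract satisfies

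$$\Pr[\text{the round is clean with regret at most }\varepsilon]\le(4e^2\varepsilon)^r\le(30\varepsilon)^r.\tag{6}$$

**Counting histories.** Let $A$ be twice the policy's expected regret, and let $G=\{\theta:\mathfrak R_T\le A\}$. Then $\Pr[G]\ge1/2$, and on $G$ at most $A$ rounds are degraded. If $A<1$, then (6) applied to the first round gives $(30A)^r\ge1/2$. So $A\ge1/60$ in all cases. Define

$$N_0=1,\qquad H_k=\big\lceil30A(2^{k+3}N_k)^{1/r}\big\rceil,\qquad N_{k+1}=2^rH_kN_k.$$

Let *run $k$* be the maximal stretch of clean rounds following the $k$-th degraded round, with run 0 starting in round 1. Call $\theta$ *$k$-long* if $k$ is the first index whose run has length at least $H_k$.

For a $k$-long $\theta$, the history before run $k$ is determined by the earlier run lengths and the observations in the $k$ degraded rounds. There are at most $N_k$ such histories.

Each history fixes the next $H_k$ contracts, given that those rounds are clean. Among them, select the contract with the smallest total payment for the best tiers. This selection does not depend on $\theta$. By Lemma 1(b), the selected contract has the smallest regret of the $H_k$ rounds, which is at most $A/H_k$ on $G$. By (6),

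$$\Pr[\theta\in G\text{ and }\theta\text{ is }k\text{-long}]\le N_k(30A/H_k)^r\le2^{-k-3}.$$

These probabilities sum to at most $1/4$. So some $\theta\in G$ is not $k$-long for any $k$, and therefore

$$T\le\sum_{k=0}^{\lfloor A\rfloor}H_k.\tag{7}$$

**Solving the recursion.** Put $y_k=\log(60A)+(k+3+\log N_k)/r$. Since $\lceil x\rceil\le2x$ for $x\ge1/2$, we have $H_k\le2^{y_k}$. Also $y_{k+1}-y_k=(1+r+\log H_k)/r$. Hence

$$y_0\le\log(480A),\qquad y_k+1\le y_{k+1}\le(1+1/r)y_k+2.$$

The lower estimate on $y_{k+1}$ and (7) give $\log T\le y_{\lfloor A\rfloor}+1$. The upper estimate gives $y_k+2r\le e^{k/r}(y_0+2r)$. Together,

$$2r+\log T\le e^{A/r}\big(2r+\log(960A)\big)\le2r\exp\Big(\frac{A+\frac12\log(960A)}r\Big).$$

Thus $r\ln(1+\log T/(2r))\le A+\frac12\log(960A)\le481A$. The left side increases with $r$, and $r\ge m/2$, so $A=\Omega(\Psi)$. □

*Proof of the lower bound in Theorem 1.* Every round has nonnegative regret. If $S\ge24(11+\log B)$, Theorem 2 gives $\Omega(\min\{T,S\})$. Otherwise $S=O(\Psi)$. Combining this with Theorem 3 proves the bound. □

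**Discussion.** The optimal contracts in Theorem 3 belong to a family with $r$ parameters, the rewards $f(2),\dots,f(r+1)$. This family satisfies the Lipschitz assumption of [1]. So the lower bound also holds against a parametric benchmark of the kind used there.

## 5 EXTENSION TO RELAXED QUALITY REQUIREMENTS

Now let quality range over $[0,1]$, and let $g_i^*$ be creator $i$'s best quality. At $\alpha=0$, Theorem 2 applies with arbitrarily large $K$. Every policy then has worst-case expected regret at least $\Delta T/2$, so some relaxation is necessary for general monotone $g$.

Following [1], say that round $t$ *violates the floor* if $\sum_ig_{i,t}<(1-\alpha)\sum_ig_i^*$, where $g_{i,t}$ is the delivered quality.

**Theorem 4 (Floor Violations).** *Fix $B>1$ and $\gamma\in(0,1/2]$, and consider instances with $\frac1n\sum_ig_i^*\ge\gamma$. For all $n,T\ge1$ and all $0<\alpha\le\alpha_0(B,\gamma)$, the minimax expected number of rounds that violate the floor is*

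$$\Theta\!\left(\min\left\{T,\ \frac{\log(1/\alpha)}{\log\big(2+\frac{\log(1/\alpha)}{\log2n}\big)}\right\}\right),$$

*with constants depending only on $B$ and $\gamma$.*

*Proof.* Whenever $\log K=\Theta(\log(1/\alpha))$, the displayed fraction is $\Theta(S)$. This includes $n>K$, where both denominators are $\Theta(1)$.

For the upper bound, take $K=\lceil1/(\alpha\gamma)\rceil$ and assign quality $q$ to tier $\lfloor Kq\rfloor$. Run Step 1, which relies only on Lemma 1(a), and then keep posting its staircase. After $O(S)$ rounds, every creator is within $\alpha\gamma$ of her best quality, so the floor holds.

For the lower bound, use the instances of Theorem 2 with $K=\lfloor1/(2\sqrt\alpha)\rfloor$. Give tier $q\ge1$ the quality $1/2+q/(2K)$. All best qualities then lie in $(1/2,1)$. In a degraded round, all creators of some live leaf fall short. There are at least $n/(2K)$ of them, and each loses at least $1/(2K)$. The total loss is at least

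$$\frac n{4K^2}\ge\alpha n>\alpha\sum_ig_i^*.$$

So every degraded round violates the floor. Finally, $S\ge\log K/\log(2+\log K)$ for every $n$. For small enough $\alpha$, the number of rounds in Theorem 2 is therefore $\Omega(S)$. □

Multiplied by the penalty, this is a lower bound on the regret of [1] for every policy. The upper bound in Theorem 4 concerns violations only. For fixed $\alpha>0$, maximizing profit also requires learning revenue, which we do not address.

## 6 RELATED WORK

### 6.1 Creator Economy

Zhu et al. [3] studied online learning of contracts and recommendations for creators. Yao et al. [4] analyzed competition between human creators and GenAI. The closest work is Liu et al. [1], from which we take the effort budgets, the GenAI option, the notion of degradation and the penalized regret. Their algorithm searches a smooth parametric family, whereas our upper bound uses staircases and competes with all capped contracts. On a fixed finite scale with $\alpha$ small enough to forbid degradation, the dependence on the horizon improves from their stated $T^{d/(d+1)}$ to the optimal $\log\log T$.

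### 6.2 Learning for Contract Design

Ho et al. [5] and Zhu et al. [6] studied contracts with hidden actions and random outcomes. Ai et al. [7] showed that the minimax rate in that setting is $T^{M/(M+1)}$ for $M$ outcomes, up to logarithms. Our rates are much smaller because quality is a deterministic function of effort and the population is fixed.

With observed actions, Scheid et al. [8] learn the incentives for $K$ actions by separate bisections, at cost $O(K\log T)$. Liu [9] learns $N$ agents' costs with regret $O(N\log\log T)$ by running the search of [2] for each agent. Those models differ from ours, but the same methods would give $O(m\log T)$ and $O(m\log\log T)$ for Step 2. The optimal cost $\Psi$ is $O(\log T)$ for every $m$. Han et al. [10] study how many rounds are needed to identify one agent's type using menus.

### 6.3 Pricing and Adaptivity

Kleinberg and Leighton [2] proved the $\Theta(\log\log T)$ rate for one buyer with a fixed value. Step 2.2 uses their squaring idea, and Theorem 3 extends their trade-off between refusals and overpayment to many simultaneous thresholds. Doubly logarithmic bounds also arise in contextual pricing [11] and two-sided markets [12].

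Revealing a hidden random structure a few layers per round is a familiar method in lower bounds for parallel optimization [13, 14]. Theorem 2 applies it to a weighted Cantor construction, in which the reward cap limits how much can be revealed.

## 7 CONCLUSION

For a fixed population on a finite quality scale, with a reward cap above the maximum effort, we determined the minimax regret of avoiding effort degradation up to constants. It consists of a search cost, caused by cheap tiers hiding expensive ones, and a precision cost between $\log\log T$ and $\log T$. Neither randomization, nonmonotone rewards nor a GenAI detector improves this rate. Our hard instances use step-shaped production functions, and the rates for smooth or creator-specific production functions are not settled here.

## A PROOF

### A.1 Proof of Lemma 1

(a) The highest record at most $b_i$ is the largest maximizer $q^*$ of $f-c$ on $\{0,\dots,b_i\}$. The cheapest option of tier at least $q^*$ takes effort $c(q^*)\le z_i$. Its tier $q'$ satisfies $q'\le b_i$, $c(q')=c(q^*)$ and $f(q')\ge f(q^*)$, so $q'=q^*$. Any affordable option of tier $q$ has profit at most $f(q)-c(q)$. Hence $q^*$ is the highest tier among the optimal options.

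(b) Zero effort gives nonnegative profit, so a creator who delivers $b_i$ is paid at least $c(b_i)$. By (a), the plain contract $f=c$ gives a clean round and pays exactly these amounts. All clean rounds have the same expected revenue, so this contract attains $u^*$. □

### A.2 Proof of Lemma 2

Fix the groups, rungs $q_j$, targets $x_j$ and bounds $M_j$ of the initial ladder. Ignore groups whose target lies outside their window, since no member can afford it. Call a remaining group *light* if $M_j\le\eta/4$, and *heavy* otherwise.

Below, $f_p$ always denotes the current trimmed staircase. Each advancing contract is constant on the window of every group not being processed. By (1), those groups keep their rungs.

**Light groups.** By (2), greedy packing divides them into at most $12/\eta+1$ batches, each with $\sum M_j\le\eta/2$. For each batch, advance with

$$f_p(q)+\sum_{j\in\text{batch}}M_j\mathbf 1\{q\ge x_j\}.$$

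This is at most $1+5\eta/8\le B$. The bonus is nondecreasing, so all rungs remain records. If a member of group $j$ can afford $x_j$, then $c(x_j)-c(q_j)\le M_j$. Hence $x_j$ is a record, and she delivers at least $x_j$.

**Heavy groups.** There are at most $12/\eta$ of them, and we process them one at a time. Under the contract $y\mathbf 1\{q\ge x_j\}$, creator $i$ delivers at least $x_j$ exactly when $b_i\ge x_j$ and $y\ge c(x_j)$. We use these contracts as queries without changing the ladder.

The query $y=1$ shows whether any member can afford $x_j$. If none can, the group is finished. Otherwise, $O(1)$ bisection queries find $\bar c\in[c(x_j),c(x_j)+\eta/8]$. Let $q^+$ be the next current rung above $q_j$, or $K+1$ if there is none. Advance with

$$f(q)=\begin{cases}f_p(q)&q<x_j,\\ \bar c+\eta/8&x_j\le q<q^+,\\ f_p(q)+\eta/4&q\ge q^+.\end{cases}$$

At every rung, $0\le f_p-c\le\eta/8$. This shows that $f$ is nondecreasing and at most $1+3\eta/8\le B$. The profit is at most $\eta/8$ below $x_j$ and lies in $[\eta/8,\eta/4]$ at $x_j$. Along the later rungs it is at least $\eta/4$ and nondecreasing. So $x_j$ and all current rungs are records, and every member who can afford $x_j$ delivers at least $x_j$.

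There are $O(1)$ batches and heavy groups. Each takes $O(1)$ rounds, including trimming. □
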